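# THE SHAPE OF THE FEASIBLE SET IN WOLFE'S DUAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Summary.** The constraints of Wolfe's dual problem pick out a subset of the primal space, whose closure is the Pareto set of the objective and the negated constraint functions. We ask which sets arise when the objective is strongly convex, the constraints are strongly concave, and all gradients are Lipschitz. With one constraint they are the single points and the arcs whose past and future can be separated, at each point, by a transversal hyperplane. With any finite number of constraints, a compact connected plane region with Lipschitz boundary arises if and only if every boundary point is the vertex of an infinite exterior cone of fixed angle. A necessary and sufficient condition is also given for bodies with $C^1$ boundary in every dimension.

**1. Introduction.** Wolfe [15, Sec. 5] points out that the feasible set of his dual problem need not be convex, even though the primal problem is a convex program. This note asks what shapes it can have. We study the closure of its projection on the primal space, which we call the *locus*. With one constraint the locus is the curve known in statistics as a regularization path. In general it is a Pareto set.

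Much is known about the topology of such sets. Contractibility theorems go back to Peleg [11]. Hamada, Hayano, Ichiki, Kabata and Teramoto [4] show that for smooth strongly convex functions the set is a diffeomorphic image of a simplex, under a rank condition. Hieu [5] proves connectedness for convex polynomials without assuming boundedness.

The geometric results concern particular data. For Euclidean distances from finitely many points, the Pareto set is their convex hull (Kuhn [7]). Gärtner, Jaggi and Maria [3] construct paths with exponentially many pieces, and Bolte and Pauwels [2] construct a path of infinite length. The closest work is that of Qian and Qian [12]. They fix a convex objective and give a condition, in terms of hyperplanes and the level sets of that objective, under which a curve is the path for some convex penalty.

Here only the set is given, and all the functions are to be found. They are required to be strongly convex (or strongly concave) with Lipschitz gradients. Theorem 2 settles the case of one constraint in every dimension. Theorem 3 treats bodies, and Theorem 4 reduces its condition in the plane to the requirement that the whole boundary be visible from infinity through cones of a fixed angle. To my knowledge no such characterizations have been given before. The results are tabulated with examples in Sec. 5, and their limits are discussed in Sec. 6.

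**2. The problems.** Let $f,g_1,\dots,g_m$ be differentiable functions on $R^n$.

*Primal problem.* Minimize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,m$.

*Dual problem.* Maximize $f(x)-\sum_i u_ig_i(x)$ subject to
$$\nabla f(x)=\sum_i u_i\nabla g_i(x),\qquad u\ge0. \tag{1}$$

Call a function *regular* if it is $\mu$-strongly convex and has an $L$-Lipschitz gradient, for some $0<\mu\le L$. Put $f_0=f$ and $f_i=-g_i$. **All the $f_i$ are assumed regular throughout.** The *locus* $P$ is the closure of the set of $x$ which satisfy (1) for some $u$. A set "is a locus" if it equals $P$ for some such problem, with $m$ finite. Adding constants to the $g_i$ does not change (1), so Slater's condition can always be arranged.

For weights $w_i\ge0$ with sum one, $\sum_{i=0}^m w_if_i$ has a unique minimizer, which depends continuously on $w$. The points satisfying (1) are the minimizers with $w_0>0$. Hence $P$ is compact and connected, and
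$$P=\{x\mid 0\in\operatorname{conv}\{\nabla f_0(x),\dots,\nabla f_m(x)\}\}. \tag{2}$$

Let $\kappa$ bound the ratios $L/\mu$ of the $f_i$, and define $\delta\in(0,\pi/2]$ by $\sin\delta=2\sqrt\kappa/(1+\kappa)$. A regular function $\phi$ satisfies
$$q\cdot d\ge\frac{\mu L|d|^2+|q|^2}{\mu+L},\qquad d=y-z,\quad q=\nabla\phi(y)-\nabla\phi(z)$$
[10, Theorem 2.1.12]. So if $\phi$ is any convex combination of the $f_i$ and $y\ne z$, then
$$q\neq0,\qquad q\cdot d\ge|q|\,|d|\sin\delta. \tag{3}$$

Write $C(z,e,\delta)$ for the infinite open cone of points $y\ne z$ such that $y-z$ makes an angle less than $\delta$ with $e$.

**Theorem 1.** *If $e\ne0$ and $\nabla f_i(z)\cdot e\ge0$ for all $i$, then $C(z,e,\delta)$ does not meet $P$. Such an $e$ exists whenever $z$ is not an interior point of $P$.*

*Proof.* Let $y$ lie in the cone. By (3), $\nabla f_i(y)-\nabla f_i(z)$ makes an angle at most $\pi/2-\delta$ with $y-z$, and hence an acute angle with $e$. Thus $\nabla f_i(y)\cdot e>0$ for all $i$, and $y\notin P$ by (2). If $z\notin P$, a unit vector $e$ is obtained from (2) by separation. If $z\in\partial P$, take a limit of such vectors. ∎

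Our constructions use the following theorem of Azagra and Mudarra [1]. Suppose that a real function $\alpha$ and a vector function $p$ on a set $S\subset R^n$ satisfy
$$\alpha(y)-\alpha(z)-p(z)\cdot(y-z)\ge|p(y)-p(z)|^2/2M$$
for all $y,z\in S$. Then some convex function on $R^n$ with $M$-Lipschitz gradient has value $\alpha$ and gradient $p$ on $S$.

**Lemma 1.** *If $p$ is Lipschitz on $S$ and, for some $c>0$,*
$$\alpha(y)-\alpha(z)-p(z)\cdot(y-z)\ge c|y-z|^2\qquad(y,z\in S), \tag{4}$$
*then some regular function has gradient $p$ on $S$.*

*Proof.* The data $\alpha(z)-c|z|^2/2$ and $p(z)-cz$ satisfy (4) with $c/2$ in place of $c$. They therefore satisfy the quoted hypothesis for large $M$. Extend them, and add back $c|z|^2/2$. ∎

**3. The theorem for one constraint.** An *arc* is the image of a continuous one-to-one map $t\mapsto x(t)$ of a compact interval. Call it *separable* if for each $t$ there are a vector $p$ and an $\varepsilon>0$ such that
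$$(s-t)\,p\cdot(x(s)-x(t))>0\qquad\text{for all }s\ne t, \tag{5}$$
$$p\cdot(x(s)-x(r))\ge\varepsilon|x(s)-x(r)|\qquad\text{for }t-\varepsilon\le r\le s\le t+\varepsilon. \tag{6}$$
Condition (5) says that a hyperplane through $x(t)$ separates the past from the future. Condition (6) says that the arc crosses it transversally. For a $C^1$ arc with $x'\neq0$, it means $p\cdot x'(t)>0$.

**Theorem 2.** *The loci of problems with one constraint are exactly the single points and the separable arcs.*

*Proof.* Let $x(t)$ minimize $\phi_t=(1-t)f_0+tf_1$, $0\le t\le1$. Put $p(t)=\nabla f_0(x(t))-\nabla f_1(x(t))$. At $x(t)$ we have $\nabla f_0=tp(t)$ and $\nabla f_1=-(1-t)p(t)$. If some $p(t)$ vanishes, the two functions have the same minimizer and $P$ is a point; every point arises in this way. Otherwise $x(t)$ determines $t$, so $P$ is an arc. For $r<s$,
$$\nabla\phi_r(x(s))-\nabla\phi_r(x(r))=(s-r)p(s),\qquad\nabla\phi_s(x(s))-\nabla\phi_s(x(r))=(s-r)p(r).$$
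By (3), both $p(r)$ and $p(s)$ make an angle at most $\pi/2-\delta$ with $x(s)-x(r)$. This gives (5) for $p=p(t)$. Since $p(t)$ is continuous and non-zero, it also gives (6).

Conversely, let a separable arc be given. By (6) it is rectifiable, so we parametrize it by arc length on $[0,l]$. A vector $p$ satisfying (5) and (6) at $t_0$ then satisfies
$$\operatorname{sgn}(s-t)\;p\cdot(x(s)-x(t))\ge c|s-t| \tag{7}$$
for some $c>0$, all $t$ near $t_0$, and all $s$. For $s$ near $t_0$ this follows by summing (6) over partitions. For the remaining $s$ it follows from (5) and compactness.

A partition of unity now gives a smooth $p(t)$ for which (7) holds for all $s$ and $t$, with a single $c$. In particular, $t$ is a Lipschitz function of $x(t)$.

We use exponential weights, as is done in convexifying quasi-convex functions [6]. Put
$$p_0(t)=[\exp(Kt)-1]\,p(t),\qquad p_1(t)=-[\exp(K(l-t))-1]\,p(t),$$
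where $K$ is so large that $Kc-\max|p'|\ge1$. Then (7) gives, for $j=0,1$,
$$\operatorname{sgn}(s-r)\;p_j'(r)\cdot(x(s)-x(r))\ge|s-r|.$$
Let $\alpha_j(t)=\int_0^tp_j\cdot x'$. Integration by parts yields
$$\alpha_j(s)-\alpha_j(t)-p_j(t)\cdot(x(s)-x(t))=\int_t^sp_j'(r)\cdot(x(s)-x(r))\,dr\ge\tfrac12(s-t)^2,$$
whichever of $s,t$ is the larger.

Since $|x(s)-x(t)|\le|s-t|$, Lemma 1 supplies regular functions with $\nabla f_j(x(t))=p_j(t)$. Thus $x(t)$ satisfies (1) with
$$u=\frac{\exp(Kt)-1}{\exp(K(l-t))-1},$$
which takes every value in $[0,\infty)$ as $t$ runs over $[0,l)$. Each $u$ determines just one $x$, so the locus is the given arc. ∎

**4. The theorems for several constraints.** Let $n\ge2$, and let $X\subset R^n$ be compact. A vector $e$ is *outward* at $z\in\partial X$ if, when $e$ is taken to point upward, $X$ coincides near $z$ with the set of points on or below the graph of a Lipschitz function. A *body* is a non-empty compact connected set having an outward vector at every boundary point.

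The outward vectors at $z$ form an open convex cone, and the set of outward pairs $(z,e)$ is open in $\partial X\times R^n$ [13]. If $\partial X$ is $C^1$, with outer unit normal $\nu$, then $e$ is outward exactly when $e\cdot\nu>0$.

An *outward field* is a smooth vector field $e$, defined near $\partial X$, which is outward at each point of $\partial X$. A point $v$ of a closed set $Z\subset\partial X$ is an *ear* of $Z$ if there is a vector $p$ with
$$p\cdot e(v)>0,\qquad p\cdot(y-v)<0\quad\text{for all }y\in Z,\ y\ne v. \tag{8}$$
The field has the *two-ears property* if every closed $Z\subset\partial X$ with more than one point has at least two ears. (The word is borrowed from Meisters [9], whose notion is a different one.)

**Theorem 3.** *A body which has an outward field with the two-ears property is a locus. Conversely, a body with $C^1$ boundary which is a locus has such a field.*

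The field will be a direction in which none of the $f_i$ decreases. The following lemma allows us to correct a function which behaves in this way only near one point.

**Lemma 2.** *Let $e$ have the two-ears property, and let $N$ be an open neighborhood of $a\in\partial X$. There is a smooth convex function $G$ with Lipschitz gradient, vanishing near $a$, such that $\nabla G\cdot e\ge0$ on $\partial X$ and $\nabla G\cdot e>0$ on $\partial X\setminus N$.*

*Proof.* Fix a smooth convex function $\chi$ with bounded second derivative, such that $\chi(t)=0$ for $t\le0$ and $\chi'(t)>0$ for $t>0$. Let $\mathcal C$ consist of those finite sums $G=\sum_j\lambda_j\chi(\ell_j)$ such that

(i) $\lambda_j\ge0$, and each $\ell_j$ is affine with $\ell_j(a)<0$;

(ii) $\nabla G\cdot e>0$ at every point of $\partial X$ where $G>0$.

Since $\nabla G=0$ wherever $G=0$, the class $\mathcal C$ is closed under addition. Let $Z$ be the set of common zeros of its members on $\partial X$. By compactness, any compact subset of $\partial X\setminus Z$ has a member of $\mathcal C$ which is positive on all of it. It is therefore enough to prove that $Z=\{a\}$.

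Suppose not. Then $Z$ has an ear $v\ne a$, with $p$ as in (8). Put $\ell(y)=p\cdot(y-v)+\varepsilon$. As $\varepsilon\downarrow0$, the set $Z\cap\{\ell\ge0\}$ shrinks to $v$. For small $\varepsilon>0$, therefore, $\ell(a)<0$ and the compact set
$$B=\{z\in\partial X\mid\ell(z)\ge0,\ p\cdot e(z)\le0\}$$
misses $Z$.

Choose $G\in\mathcal C$ positive on $B$. Then $\nabla G\cdot e$ has a positive lower bound on $B$, so for large $\lambda$ the function $\lambda G+\chi(\ell)$ satisfies (ii) on $B$. Off $B$, each of its two terms satisfies (ii). Thus it belongs to $\mathcal C$. It is positive at $v\in Z$, which is a contradiction. ∎

*Proof of Theorem 3. Sufficiency.* Fix $a\in\partial X$. By straightening the field $e$, we obtain a smooth map $\sigma$ from a neighborhood of $a$ to $R^{n-1}$, with $\sigma(a)=0$, whose derivative $D\sigma$ has kernel spanned by $e$.

Let $N$ be a small open ball about $a$, and let $S=\partial X\cap\overline N$. Since $e(a)$ is outward, the directions of the chords of $S$ stay away from $\pm e(a)$. Hence, for some $c>0$,
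$$|\sigma(y)-\sigma(z)|\ge c|y-z|\qquad(y,z\in S).$$
For $\eta\in R^{n-1}$, put $\alpha=|\sigma-\eta|^2$ and $p=\nabla\alpha$. The left side of (4) equals
$$|\sigma(y)-\sigma(z)|^2+2(\sigma(z)-\eta)\cdot[\sigma(y)-\sigma(z)-D\sigma(z)(y-z)].$$
The bracket is $O(|y-z|^2)$, so this is at least $\frac12c^2|y-z|^2$ when $N$ and $\eta$ are small. Fix such an $N$. For each small $\eta$, Lemma 1 gives a regular function $\phi_\eta$ with
$$\nabla\phi_\eta=2D\sigma^T(\sigma-\eta)\qquad\text{on }S. \tag{9}$$
In particular $\nabla\phi_\eta\cdot e=0$ on $S$.

Take $G$ from Lemma 2. Let $\eta_1,\dots,\eta_n$ be the vertices of a simplex in $R^{n-1}$ having $0$ in its interior. Take the simplex so small that $G$ vanishes near every $z\in S$ for which $\sigma(z)$ lies in it. For large $\lambda$, the regular functions $h_j=\phi_{\eta_j}+\lambda G$ satisfy
$$\nabla h_j\cdot e\ge0\qquad\text{on all of }\partial X. \tag{10}$$
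If $z\in S$ and $\sigma(z)=\sum_jw_j\eta_j$ is a convex combination, then $\sum_jw_j\nabla h_j(z)=0$ by (9). Such points $z$ fill a neighborhood of $a$ in $\partial X$.

Cover $\partial X$ by finitely many of these neighborhoods, and let $f_0,\dots,f_m$ be all the corresponding functions $h_j$. By (2), their locus $P$ contains $\partial X$. We show that $P=X$.

If an interior point of $X$ were outside $P$, Theorem 1 would give a ray from it missing $P$. That ray must cross $\partial X$, which is impossible. So $X\subset P$.

Next let $z_0\in\partial X$, and let $y\notin X$ be sufficiently close to $z_0$. Then $y=z+te(z_0)$ with $t>0$ and $z\in\partial X$ close to $z_0$. By continuity of $e$, we have $y\in C(z,e(z),\delta)$. Thus $y\notin P$, by (10) and Theorem 1. So $X$ is both open and closed in the connected set $P$, and $P=X$.

*Necessity.* Let $X$ be the locus of $f_0,\dots,f_m$, with $C^1$ boundary. We first shrink the locus slightly. Extend an outward field to a smooth field $V$ of compact support, and put
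$$\Phi(y)=y+\varepsilon V(y),\qquad f_i^\varepsilon=f_i\circ\Phi.$$
For small $\varepsilon>0$, $\Phi$ is a diffeomorphism, and $\nabla f_i^\varepsilon=\nabla f_i\circ\Phi+\varepsilon DV^T(\nabla f_i\circ\Phi)$. The last term has Lipschitz constant $O(\varepsilon)$. Hence the $f_i^\varepsilon$ are regular, with constants independent of $\varepsilon$. Let $\delta$ now denote an angle valid in (3) for all of them.

By (2), their locus is $P_\varepsilon=\Phi^{-1}(X)$, which misses $\partial X$. Separation and a partition of unity give a smooth unit field $e$, depending on $\varepsilon$, with
$$\nabla f_i^\varepsilon\cdot e>0\qquad\text{on }\partial X,\text{ for all }i. \tag{11}$$

We claim that $e\cdot\nu\ge c=\sin(\delta/2)$ on $\partial X$ when $\varepsilon$ is small. Otherwise, along a sequence $\varepsilon\to0$, there are boundary points $z_\varepsilon\to z$ with $e(z_\varepsilon)\to\bar e$ and $\bar e\cdot\nu(z)\le c$. Then $C(z,\bar e,\delta)$ contains an interior point of $X$. For small $\varepsilon$ that point lies both in $P_\varepsilon$ and in $C(z_\varepsilon,e(z_\varepsilon),\delta)$, contrary to Theorem 1. This proves the claim, and shows that $e$ is outward.

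Let $Z\subset\partial X$ be closed, with $a\in Z$ and $Z\ne\{a\}$. We must find an ear other than $a$. Let $y_0$ be a point of $Z$ farthest from $a$, and put $d=|y_0-a|$. It suffices to find a differentiable strictly convex function $\phi$ such that
$$\phi(y_0)>\phi(a),\qquad\nabla\phi\cdot e>0\ \text{ on }Z.$$
Indeed, a maximizer $v$ of $\phi$ on $Z$ is then different from $a$, and satisfies (8) with $p=\nabla\phi(v)$.

Since $\partial X$ is $C^1$ and compact, there is a $\rho>0$, independent of $\varepsilon$, such that
$$|\nu(a)\cdot(y-a)|\le\tfrac c8|y-a|,\qquad|\nu(y)-\nu(a)|\le\tfrac c4$$
whenever $a,y\in\partial X$ and $|y-a|\le\rho$. If $d\le\rho$, take
$$\phi(y)=\nu(a)\cdot(y-a)+\frac c{4d}|y-a|^2.$$
Then $\phi(y_0)\ge cd/8>0=\phi(a)$, and $\nabla\phi\cdot e\ge3c/4-c/2>0$ on $Z$.

If $d>\rho$, take for $\phi$ a convex combination of the $f_i^\varepsilon$ minimized at $\Phi^{-1}(a)\in P_\varepsilon$. Then $\nabla\phi\cdot e>0$ by (11). The excess of $\phi(a)$ over the minimum is $O(\varepsilon^2)$, while that of $\phi(y_0)$ is at least a fixed positive multiple of $\rho^2$. These estimates are uniform in $a$ and $Z$, so one sufficiently small $\varepsilon$ serves for all. ∎

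In the plane the field need not be sought, for the necessary condition of Theorem 1 produces it. This is our principal result.

**Theorem 4.** *A body $X\subset R^2$ is a locus if and only if there is a $\delta>0$ such that every boundary point $z$ is the vertex of an infinite cone $C(z,e,\delta)$ which misses $X$.*

*Proof.* Necessity is Theorem 1. For sufficiency we construct an outward field whose rays miss $X$, and then show that it has the two-ears property. A ray is understood not to contain its origin.

*The field.* Fix $z\in\partial X$, and choose coordinates in which $X$ lies locally below the graph of a Lipschitz function $\psi$. Describe directions by angles in $(-\pi/2,3\pi/2)$, thus omitting the downward direction.

For $y\in\partial X$ near $z$, let $I(y)$ be the set of angles of rays from $y$ which miss $X$. This set is an interval, because $X\setminus\{y\}$ is connected and contains points directly below $y$. By hypothesis it contains an interval $(\theta(y)-\delta,\theta(y)+\delta)$.

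Let $\theta^-$ and $\theta^+$ be the lower and upper limits of $\theta(y)$ as $y\to z$. The cones of half-angle $\delta$ at $z$ about these two directions miss $X$, since a point of $X$ in either would lie in one of the approximating cones. Hence $[\theta^-,\theta^+]\subset I(z)$.

Let $k^-$ and $k^+$ be the lower and upper limits of $\psi'$ at $z$, taken through points of differentiability. Put
$$\gamma=\arctan k^+,\qquad\gamma'=\pi+\arctan k^-,$$
so that $\gamma<\pi/2<\gamma'$. The slopes of chords near $z$ lie in any prescribed neighborhood of $[k^-,k^+]$. Therefore every direction in $(\gamma,\gamma')$ is outward at $z$.

At a point $y$ where the graph has slope $k$, we have $I(y)\subset[\arctan k,\pi+\arctan k]$. Letting $k$ tend to $k^+$ and to $k^-$ gives $\theta^+\ge\gamma+\delta$ and $\theta^-\le\gamma'-\delta$. The intervals $[\theta^-,\theta^+]$ and $(\gamma,\gamma')$ consequently meet. So there is an outward vector at $z$ whose ray misses $X$.

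The set of such vectors is convex, since the outward vectors form a convex cone and $I(z)$ is an interval. The property also persists under small changes of the boundary point and the vector. For a short initial part of the ray this follows from the Lipschitz graph, and for the rest from the compactness of $X$. A partition of unity therefore gives an outward field $e$ whose rays miss $X$. By the same persistence and compactness, after decreasing $\delta$ we have
$$C(z,e(z),\delta)\cap X=\emptyset\qquad(z\in\partial X). \tag{12}$$

*The ears.* Let $Z\subset\partial X$ be closed with more than one point, and let $K=\operatorname{conv}Z$. If $K$ is a segment, both ends are ears, since by (12) the field at neither end points toward the other.

Suppose then that $K$ has interior points and that $Z$ has at most one ear. Let $b$ be that ear, or any extreme point of $K$ if there is none. The extreme points of $K$ form a closed subset of $Z$, and $b$ is one of them.

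Let $v\ne b$ be extreme, and let $p$ be an outer normal to $K$ at $v$. All but countably many directions expose a single point of $K$. We can therefore choose $p_k\to p$ exposing points $v_k\to v$; if the face normal to $p$ is a segment, tilt $p$ toward its end $v$. For large $k$ the point $v_k$ is not an ear, so $p_k\cdot e(v_k)\le0$. Hence $p\cdot e(v)\le0$ for every outer normal $p$, and $e(v)$ lies in the tangent cone of $K$ at $v$.

The two bounding directions of that cone are limits of directions from $v$ to points of $Z$. By (12), $e(v)$ is neither of them. The ray from $v$ along $e(v)$ therefore crosses the interior of $K$, and leaves it at a point $v^*\in\partial K$ which is not in $X$.

Order the points of $\partial K\setminus\{b\}$ by going once around from $b$. Call an extreme point $v\ne b$ *forward* if $v^*>v$, and *backward* if $v^*<v$. The type of $v$ is decided by the sign of $\det(e(v),b-v)$, which is continuous and non-zero. Each type is thus closed among the extreme points other than $b$.

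If there is a first extreme point after $b$, it is joined to $b$ by an edge, and so it is forward. If there is none, extreme points $v$ accumulate at $b$ from that side. Since $\partial K$ has a one-sided tangent at $b$, the angle subtended at $v$ by the boundary arc from $b$ to $v$ tends to zero. By (12), $v^*$ is not on that arc when $v$ is close to $b$, so $v$ is again forward. In the same way, the last extreme points are backward.

Some forward point therefore precedes some backward point. Between these two, take the last forward point $v$, and then the first backward point $w$ after $v$. No extreme point lies between $v$ and $w$, so $[v,w]$ is an edge. It follows that
$$w^*<v<w<v^*.$$
The chords $[v,v^*]$ and $[w,w^*]$ thus cross at an interior point $o$ of $K$. The two closed half-lines from $o$ through $v^*$ and through $w^*$ lie in the rays from $v$ and $w$, and so they miss $X$. They bound a sector which contains $b$ but not $v$. This contradicts the connectedness of $X$.

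Thus $e$ has the two-ears property, and Theorem 3 completes the proof. ∎

**5. The state of affairs.** The table collects the results. The data are regular in every row, and "exterior cones" means the condition of Theorem 4.

| Set | Constraints | Condition | Necessary | Sufficient |
|---|---|---|---|---|
| Arc in $R^n$ | one | separable | YES | YES (a) |
| Body in $R^2$ | any number | exterior cones | YES | YES (b) |
| $C^1$ body in $R^n$ | any number | two ears | YES | YES |
| Body in $R^n$, $n\ge3$ | any number | two ears | ? | YES (c) |
| $C^1$ body in $R^3$ | any number | exterior cones | YES | NO (d) |

(a) Every circular arc short of a full circle is a locus: separate at each point by the line through that point and the middle of the missing arc. The spiral $x(t)=(t\cos t,t\sin t)$, $1\le t\le1+2\pi$, is not the locus of a problem with one constraint, since $x(1)$ lies between $x(1+\pi)$ and $x(1+2\pi)$.

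(b) The crescent cut from a disc by a second disc, whose circle crosses the first in two points, is a locus however nearly its horns meet. From each point of its inner arc, the opening is seen under the same positive angle. A square with a narrow L-shaped slot cut into it is not a locus, because no ray escapes from the end of the slot. For polygons, the corresponding condition with rays in place of cones is the weak external visibility of Toussaint and Avis [14].

(c) In every dimension, a compact set which is star-shaped with respect to all points of a ball is a locus. Center the ball at $0$; then $e(z)=z$ is an outward field. Let $a$ and $y_0$ be distinct points of a closed set $Z\subset\partial X$. Since $y_0\notin[0,a]$, some ellipsoid contains $[0,a]$ in its interior and omits $y_0$. The smallest dilate of it about $0$ that contains $Z$ touches $Z$ at an ear other than $a$.

(d) A round solid torus has exterior cones. Every locus, however, is contractible, in keeping with [11] and Luc [8]. Indeed, by (2), the continuous map sending $y$ to the minimizer in $z$ of $\max_i[f_i(z)-f_i(y)]$ retracts $R^n$ onto $P$.

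**6. Critique.** The absence of convexity which Wolfe observed is not a symptom of degenerate data. It occurs to the extent described above even when every Lagrangian has a unique minimizer and the primal problem satisfies Slater's condition.

Nor is it due to a lack of smoothness. If $\partial X$ is $C^\infty$, the functions constructed in Theorems 3 and 4 can be taken $C^\infty$, with the following change in the one step that uses Lemma 1. Let $\tau$ be a smooth local defining function of $\partial X$. The function $|\sigma-\eta|^2+\tau^2$ satisfies (9), and for $\eta=0$ its Hessian at $a$ is positive definite. Join it, by a cut-off on a small ball, to its second-order Taylor polynomial at $a$ for $\eta=0$. For small $\eta$ the result is smooth and regular, and serves as $\phi_\eta$.

Narrow openings do require ill-conditioned data. If the widest exterior cone at some boundary point has half-angle $\beta$, Theorem 1 forces $\kappa\ge\cot^2(\beta/2)$. Our construction rests on compactness, and gives no upper bound on $\kappa$ or on the number of constraints.

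The necessity statements use the strong concavity of the constraints, so they do not cover linear constraints, for which the locus may be unbounded. With several constraints, we have not classified loci that are not bodies, such as regions with pinch points. Finally, in three or more dimensions Theorem 3 still requires one to find a field. Whether its condition can be replaced there by one as explicit as that of Theorem 4 is left open.
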